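# Discrete choice from reinforcement learning under long memory and small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Perepelitsa's RL($k$) model, a subject values each alternative by a prior plus its average payoff in the last $k$ trials, and makes logit choices with noise $\beta$. The anomalies of the model are expected to vanish as the memory grows. We study the stationary choice probabilities when $k\to\infty$, $\beta\to0$ and $1/(k\beta)\to\tau\in[0,\infty]$, for payoffs with finite exponential moments. For two alternatives with arbitrary priors, under a non-degeneracy condition, we find the exact exponential rates of these probabilities. They are given by a convex variational problem, which we solve for normal payoffs.

When the priors are expected utilities, the expected utility ranking is recovered for all such pairs if and only if $\tau=0$. For every $\tau>0$ there are preference cycles in which each choice is made with probability tending to one. For $0<\tau<\infty$, the Allais paradox and risk aversion for gains persist, while risk seeking for losses disappears. In the same range of $\tau$, a subject with a common prior selects from any finite set of lotteries with positive means the maximizer of an explicit index, if it is unique. On non-negative lotteries this index is equivalent to exponential utility with coefficient $\tau$.

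## 1. Introduction

A theory of choice can start from axioms, as expected utility theory and the theory of Luce (1959) do. It can also start from a rule of learning, and read preferences from the frequencies with which alternatives are selected in the long run. The second approach raises the question of which departures from the axioms come from the limits of the learner, and how far those limits must be relaxed before the axioms hold.

Perepelitsa (2019a, 2019b) posed this question for a subject who remembers only the last $k$ trials. He solved the model for $k=1$. The resulting preferences are intransitive, show the paradox of Allais (1953), and are risk averse for gains and risk seeking for losses. For large $k$ he argued informally, with the choice function held fixed, that the law of large numbers restores Luce's axiom and, for suitable priors, expected utility.

That learning can create attitudes toward risk is well known; see March (1996). The closest quantitative result is due to Denrell (2007). For a logit learner with normal payoffs, who updates a weighted average of the selected alternative only, he obtained long-run probabilities that depend on the mean minus a multiple of the variance. Without noise, bounded or fading memory can lead to maxmin choices, as in Sarin and Vahid (1999), Sarin (2000) and Vostroknutov (2012). Joint limits have been studied by Xu and Yun (2020), for memory span and updating rate under reward matching, and by Osawa (2026), for sample size and logit noise in population games.

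The RL($k$) model has a difficulty of its own. All alternatives share one memory, so the value of an alternative keeps changing while it is not selected, and returns to the prior once it is forgotten. For large $k$ no formula for the stationary distribution is available.

We analyze the model for a subject whose memory is long and whose choices are precise. Such a subject stays with one alternative for long periods, and the frequencies of choice are decided by rare runs of misleading payoffs. Our main result, Theorem 1 in section 2, gives the exact exponential rates for two alternatives, under a non-degeneracy condition. The relevant parameter is the product $k\beta$ of memory and noise.

In section 3 we derive the limiting binary preferences. With expected utilities as priors, a long memory restores expected utility only if $k\beta\to\infty$. We also find exactly when a mistaken prior makes the subject prefer the worse of two normal lotteries. In section 4 we treat finite sets of lotteries with positive means and a common prior. For $k\beta$ of order one, the subject maximizes an index that joins exponential utility to the performance index of Stutzer (2000).

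The main proofs are in the appendix. Comparing the costs of rare transitions is the method of Freidlin and Wentzell (1984), and its use in section 4 resembles that of Ellison (2000). The new step is the computation of the cost. A change of habit may extend over many memory spans, with the two alternatives interleaved in any order. A rearrangement inequality shows that no such path is cheaper than an uninterrupted change, and this reduces the problem to a convex one.

## 2. The $k$-period model with small noise

### 2.1. Response strengths

There are $q$ alternatives. Alternative $i$ has a prior $a_i$. Each time it is selected, it produces an independent copy of a random response $X_i=u(R_i)$, where $R_i$ is the reinforcement and $u$ is the subject's utility. We absorb the prior by setting $Z_i=a_i+X_i$, and call the copies of $Z_i$ *payoffs*.

The *window* at time $t$ is the list of choices and payoffs in trials $t-k+1,\dots,t$. Let $N_i=N_i(t)$ be the number of times $i$ occurs in it. The response strength $U_i=U_i(t)$ is the average of these $N_i$ payoffs if $N_i>0$, and is $a_i$ if $N_i=0$. In the next trial, $i$ is selected with probability
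$$
\frac{e^{U_i/\beta}}{\sum_j e^{U_j/\beta}}. \tag{1}
$$
This is the model of Perepelitsa (2019b, section 2) with the logit scale. As in that definition, a payoff keeps its realized value while it is remembered.

The window is a Markov chain. From any window, with probability bounded below, the next $2k$ payoffs lie in a fixed bounded interval and the last $k$ of them come from alternative 1. This gives Doeblin's condition, so there is a unique stationary distribution $\mu$. The long-run frequency of $i$ is
$$
\bar P(i)=\mathbb E_\mu[N_i]/k.
$$

### 2.2. Costs of changing the choice

Throughout the paper, the priors and the payoff distributions are fixed, $\Lambda_i(\theta)=\log\mathbb E[e^{\theta Z_i}]$ is finite for all real $\theta$, and
$$
k\to\infty,\qquad \beta=\beta_k\to0,\qquad \frac1{k\beta}\to\tau\in[0,\infty].
$$
We use the convention $\infty\cdot0=0$. Let $m_i$, $\ell_i$ and $h_i$ be the mean, essential infimum and essential supremum of $Z_i$. Let $I_i(z)=\sup_\theta\{\theta z-\Lambda_i(\theta)\}$ be its Cramér function. It is convex, grows faster than linearly, and vanishes only at $m_i$.

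For a lottery $X$ define
$$
\mathcal J_\tau(X)=\sup_{0\le\theta\le\tau,\ \theta<\infty}\left\{-\log\mathbb E[e^{-\theta X}]\right\}. \tag{2}
$$

Suppose the window contains only $i$. The cost of *trying* $j$ once is
$$
c_{ij}=\min_z\{I_i(z)+\tau(z-a_j)_+\}=\mathcal J_\tau(X_i+a_i-a_j), \tag{3}
$$
where the second equality is convex duality. The remembered average falls to $z$, and the noise covers the remaining gap.

To *replace* $i$, alternative $j$ must also stay ahead while the payoffs of $i$ are being forgotten. For $x,y\in L^1(0,1)$ put
$$
\bar x=\int_0^1x,\qquad A_y(s)=\frac1s\int_0^sy,\qquad B_x(s)=\frac1{1-s}\int_s^1x .
$$
Here $x$ describes the remembered payoffs of $i$, oldest first, and $y$ describes the coming payoffs of $j$. Define
$$
C_{ij}(x,y)=\int_0^1\big[I_i(x(r))+I_j(y(r))\big]\,dr+\tau(\bar x-a_j)_+,
$$
$$
V_{ij}=\inf\{C_{ij}(x,y):\ A_y(s)\ge B_x(s)\ \text{ for } 0<s<1\}. \tag{4}
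$$

Jensen's inequality gives $V_{ij}\ge c_{ij}$. The constant pair $x=z$, $y=m_j$ shows that
$$
V_{ij}=c_{ij}\quad\text{if the minimum in (3) is attained at some } z\le m_j. \tag{5}
$$
In particular, $V_{ij}=c_{ij}$ if $m_i\le m_j$. If $m_i>m_j$, the constraint at $s=1/2$ and Jensen's inequality give $V_{ij}>0$.

### 2.3. The joint limit

For two alternatives we assume the following non-degeneracy condition.

**(N)** $\ell_1\ne h_2$ and $\ell_2\ne h_1$. If $\tau=\infty$, then also $\ell_1\ne a_2$, $\ell_2\ne a_1$, and at least one of $V_{12},V_{21}$ is finite.

For $\tau<\infty$, one of the two costs is automatically finite by (5). Normal payoffs with positive variances always satisfy (N).

**Theorem 1.** *Let $q=2$, assume* (N)*, and let $\{i,j\}=\{1,2\}$. Then*
$$
\lim_{k\to\infty}-\frac1k\log\bar P(j)=\min\{c_{ij},\,(V_{ij}-V_{ji})_+\}. \tag{6}
$$
*Moreover, $\bar P(i)\to1$ whenever $V_{ij}>V_{ji}$, even if the rate in* (6) *is zero.*

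The first term in (6) accounts for unsuccessful trials of $j$. The second accounts for periods in which $j$ has replaced $i$. The proof is given in the appendix. The theorem concerns the stationary regime, which may take exponentially many trials to reach.

## 3. Limiting binary preferences

We write $i\succ j$ if $\bar P(i)\to1$ when the set $\{i,j\}$ is offered. If the priors do not contradict the order of the means, the preference can be found without solving (4).

**Theorem 2.** *Assume* (N)*, $m_1\ge m_2$ and $a_1\ge a_2$. Then $1\succ2$ if $c_{12}>c_{21}$, and $2\succ1$ if $c_{12}<c_{21}$. Also, $1\succ2$ if $c_{21}=0$ and $m_1>m_2$.*

*Proof.* We have $V_{21}=c_{21}$ and $V_{12}\ge c_{12}$, and $V_{12}>0$ if $m_1>m_2$. Theorem 1 gives the first and last assertions.

Let $c_{12}<c_{21}$, and let $z$ attain $c_{12}$ in (3). Since $c_{21}>0$, we have $m_2>a_1\ge a_2$ and $\tau>0$. If $\tau=\infty$, then $z\le a_2<m_2$. If $\tau<\infty$, then
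$$
\tau(z-a_2)\le c_{12}<c_{21}\le\tau(m_2-a_1),
$$
and again $z<m_2$. By (5), $V_{12}=c_{12}<V_{21}$. ∎

In sections 3.1–3.3 we follow Perepelitsa (2019b) and take $u(s)=s$ and $a_i=\mathbb E[X_i]$. Priors and means are then ordered in the same way. Under (N), Theorem 2 gives $X\succ Y$ whenever
$$
\mathcal J_\tau\big(X+\mathbb E[X]-\mathbb E[Y]\big)>\mathcal J_\tau\big(Y+\mathbb E[Y]-\mathbb E[X]\big). \tag{7}
$$
This is the long-memory counterpart of his formula for $k=1$.

### 3.1. Expected utility and preference cycles

**Lemma 1.** *If $\tau=0$, then $X\succ Y$ for every pair satisfying* (N) *with $\mathbb E[X]>\mathbb E[Y]$. If $0<\tau\le\infty$, there are two-valued lotteries with $X_1\succ X_2\succ X_3\succ X_1$.*

*Proof.* For $\tau=0$ both costs (3) vanish, and Theorem 2 applies.

Let $\tau>0$, and write $b\pm\sigma t$ for the lottery with these two equally likely values. For $b>0$, as $t\to\infty$,
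$$
t^2\mathcal J_\tau(b\pm\sigma t)=\sup_{0\le\phi\le\tau t^2}\{\phi b-t^2\log\cosh(\phi\sigma/t)\}\to\frac{b^2}{2\sigma^2},
$$
because the concave functions in braces converge to $\phi b-\phi^2\sigma^2/2$. Take
$$
X_1=4\pm10t,\qquad X_2=5\pm21t,\qquad X_3=6\pm38t.
$$
For a large fixed $t$, condition (N) holds. The three comparisons (7) then follow from
$$
\frac3{10}>\frac6{21},\qquad\frac4{21}>\frac7{38},\qquad\frac8{38}>\frac2{10}. \qquad ∎
$$

Thus expected utility is recovered exactly when $k\beta\to\infty$. In all other cases the three probabilities around the cycle have a sum tending to 3. In any random utility model, including Luce's, this sum is at most 2.

### 3.2. The Allais experiment

Let $X^p$ be the lottery that gives $X$ with probability $p$ and zero otherwise.

**Lemma 2.** *Let $0<\tau<\infty$ and $0<p<1$. There are a non-negative two-valued lottery $X$ and a sure gain $Y$ such that $Y\succ X$ and $X^p\succ Y^p$.*

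*Proof.* Let $X$ pay $b$ or $0$ with equal probabilities, and let $Y=b/2-d$, where $b>0$ is small and $d=O(b^2)$. Both pairs satisfy (N).

For $r\in\{p,1\}$, the variables $W=X^r+rd$ and $W=Y^r-rd$ satisfy $\mathbb E[We^{-\tau W}]=rb/2+O(b^2)>0$. By concavity, the supremum in (2) is attained at $\theta=\tau$. The difference between the two sides of (7) for $X^r,Y^r$, divided by $r$, is therefore
$$
g_r(d)=2\tau d-\int_{e^{-\tau Y}}^{\mathbb E[e^{-\tau X}]}\frac{dw}{1-r+rw}.
$$
We have $g_1(d)=3\tau d-\log\cosh(\tau b/2)$, which vanishes at a positive $d_0=O(b^2)$. At $d_0$ the interval of integration has positive length and lies in $(0,1)$, where $1-p+pw>w$. Hence $g_p(d_0)>0$. For $d$ slightly below $d_0$ we obtain $g_1(d)<0<g_p(d)$. ∎

### 3.3. Gains and losses

**Lemma 3.** *Let $0<\tau<\infty$ and let $X$ be non-constant. If $\mathbb E[X]>0$, every sure amount slightly below $\mathbb E[X]$ is preferred to $X$. If $\mathbb E[X]<0$, then between $X$ and a sure amount $c\ne\mathbb E[X]$ satisfying* (N)*, the one with the larger mean is preferred.*

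*Proof.* If $\mathbb E[X]>0$, the strict form of Jensen's inequality gives
$$
\mathcal J_\tau(X)<\tau\mathbb E[X]=\mathcal J_\tau(\mathbb E[X]).
$$
Both sides of (7) are continuous in the sure amount, and (N) holds near $\mathbb E[X]$. This proves the first assertion.

In the second case, label the lotteries so that $\mathbb E[X_1]>\mathbb E[X_2]$. Then $X_2+\mathbb E[X_2]-\mathbb E[X_1]$ has a negative mean. So $c_{21}=0$, and Theorem 2 applies. ∎

The two halves of the framing effect found at $k=1$ thus behave differently. Risk aversion for gains survives, and risk seeking for losses gives way to risk neutrality.

### 3.4. Misleading priors

When the worse alternative has the higher prior, the full problem (4) is needed. For normal payoffs it can be solved.

**Theorem 3.** *If $Z_i$ and $Z_j$ are normal with standard deviations $\sigma_i,\sigma_j>0$, then*
$$
V_{ij}=\min_z\left\{\frac{(z-m_i)^2}{2\sigma_i^2}+\frac{(z-m_j)_+^2}{2\sigma_j^2+\pi\sigma_i\sigma_j}+\tau(z-a_j)_+\right\}. \tag{8}
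$$

*Proof.* Fix $\bar x=z$. If $z\le m_j$, the constant pair $x=z$, $y=m_j$ is optimal. Let $z>m_j$, take a feasible pair $x,y\in L^2$, and write $A=A_y$, $B=B_x$.

Since $y=(sA)'$, we have $y^2=(sA^2)'+s^2A'^2$. Also $sA^2\le\int_0^sy^2\to0$ as $s\to0$. Applying this identity to $y-m_j$, and its mirror image to $x-m_i$, gives
$$
\int_0^1[I_i(x)+I_j(y)]=\frac{(z-m_i)^2}{2\sigma_i^2}+\frac K2,
$$
where
$$
K=\frac{(A(1)-m_j)^2}{\sigma_j^2}+\int_0^1\left[\frac{s^2A'^2}{\sigma_j^2}+\frac{(1-s)^2B'^2}{\sigma_i^2}\right]ds .
$$
Put $w=s^2/\sigma_j^2+(1-s)^2/\sigma_i^2$ and $F=s^2/(\sigma_j^2w)$. The function $F$ increases from 0 to 1. The substitution $v=s/(1-s)$ gives $\int_0^1ds/w=\pi\sigma_i\sigma_j/2$.

The function $FA+(1-F)B$ has limits $z$ at 0 and $A(1)$ at 1. Since $A\ge B$, its derivative is at least $FA'+(1-F)B'$. By the Cauchy–Schwarz inequality,
$$
z-m_j\le A(1)-m_j-\int_0^1[FA'+(1-F)B']\le K^{1/2}\left(\sigma_j^2+\frac\pi2\sigma_i\sigma_j\right)^{1/2}.
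$$
Equality holds for $A=B=\zeta$, where
$$
\zeta(0)=z,\qquad \zeta'=-\frac{z-m_j}{(\sigma_j^2+\pi\sigma_i\sigma_j/2)\,w}.
$$
This corresponds to $y=(s\zeta)'$ and $x=-((1-s)\zeta)'$. Minimizing over $z$ gives (8). ∎

For example, let $\tau=\infty$, $\sigma_1=\sigma_2=\sigma$ and $a_1<m_2<m_1\le a_2$. Then
$$
V_{12}=\frac{(m_1-m_2)^2}{(4+\pi)\sigma^2},\qquad V_{21}=\frac{(m_2-a_1)^2}{2\sigma^2}.
$$
The alternative with the lower mean payoff is selected with probability tending to one if
$$
\frac{m_2-a_1}{m_1-m_2}>\sqrt{\frac2{4+\pi}}\approx0.529,
$$
and with probability tending to zero if the inequality is reversed.

## 4. A maximization principle for sets of lotteries

With a common prior, the cost (3) does not depend on the competing alternative. This leads to a single ranking, valid for sets of any size.

**Theorem 4.** *Let $0<\tau<\infty$. Let $X_1,\dots,X_q$ have distinct distributions, positive means and a common prior. Suppose that*
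$$
\Delta=\mathcal J_\tau(X_1)-\max_{j\ne1}\mathcal J_\tau(X_j)>0.
$$
*Then $1-\bar P(1)\le e^{-k\Delta+o(k)}$.*

The proof is in section 5.6. The index has two regimes.

If $\mathbb E[Xe^{-\tau X}]\ge0$, and in particular if $X\ge0$, then $\mathcal J_\tau(X)=-\log\mathbb E[e^{-\tau X}]$. On such lotteries a subject who merely averages payoffs acts as a maximizer of exponential utility. The coefficient of absolute risk aversion is the limit of $1/(k\beta)$.

If $\mathbb E[Xe^{-\tau X}]\le0<\mathbb E[X]$, the restriction $\theta\le\tau$ in (2) is inactive. The index is then the exponential rate of the probability that a sample average is non-positive. Stutzer (2000) proposed this rate as an objective for fund managers. Here it results from learning.

We do not treat sets of three or more alternatives with unequal priors.

## 5. Appendix

### 5.1. Proof of Theorem 1

In sections 5.1, 5.2, 5.4 and 5.5 we take $q=2$ and assume (N).

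Let $E_i$ be the set of windows containing only $i$. Let $H_i$ be the supremum, over initial windows, of the expected time to reach $E_i$. Define $H$ in the same way for $E_1\cup E_2$.

An *excursion* from $E_i$ starts when the chain leaves $E_i$ and ends when it returns. For $0\le s\le1$, let $e_i(s)$ be the stationary probability that an excursion from $E_i$ starts at a given trial and reaches $N_j\ge\lfloor sk\rfloor$.

**Lemma 4.** *We have $H\le e^{o(k)}$. If $V_{ij}<\infty$, then $H_j\le e^{kV_{ij}+o(k)}$.*

**Lemma 5.** *We have*
$$
e_i(0)\le e^{-kc_{ij}+o(k)},\qquad e_i(1)\le\bar P(i)\,e^{-kV_{ij}+o(k)},
$$
*where an infinite cost may be replaced by any finite number. If $m_i>m_j$ and $0<s<1$, then $e_i(s)$ is exponentially small in $k$.*

Call $z$ *admissible* for $i$ if $\ell_i<z<h_i$ or $z=m_i$. For every $c>c_{ij}$ there are an admissible $z'$ and a number $z>z'$ with
$$
I_i(z')+\tau(z-a_j)_+<c. \tag{9}
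$$
To see this for $\tau<\infty$, move a minimizer in (3) slightly toward $m_i$. For $\tau=\infty$, move it slightly toward an admissible point below $a_j$, which exists by (N).

We will also represent (1) by independent standard logistic variables $L_t$. Alternative $j$ is selected in trial $t$ exactly when $U_j(t-1)+\beta L_t>U_i(t-1)$.

*Proof of Theorem 1.* Suppose $V_{ij}>V_{ji}$. Decompose the stationary distribution according to the last exit from $E_i$. An excursion first reaches $E_1\cup E_2$, and continues only if it has reached $E_j$. By the strong Markov property,
$$
\bar P(j)\le\mu(E_i^c)\le e_i(0)H+e_i(1)H_i. \tag{10}
$$
Lemmas 4 and 5 give the upper bound on $\bar P(j)$ asserted in (6).

If $c_{ij}>0$, this implies $\bar P(j)\to0$. If $c_{ij}=0$, then $V_{ij}>c_{ij}$, so $m_i>m_j$ by (5). Counting only the part of an excursion after it reaches $\lfloor sk\rfloor$, we get
$$
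\mu(N_j\ge\lfloor sk\rfloor)\le e_i(s)H+e_i(1)H_i\to0
$$
for every $s\in(0,1)$. Again $\bar P(j)\to0$. This proves the last assertion of the theorem. With the indices exchanged, it also proves (6) when $V_{ij}<V_{ji}$.

It remains to bound $\bar P(j)$ from below when $V_{ij}\ge V_{ji}$. Suppose the next $k$ payoffs of $i$ have average at most $z$, and $\beta L_{k+1}>(z-a_j)_+$. Then $j$ is selected in one of the next $k+1$ trials. By Cramér's theorem (Dembo and Zeitouni, 1998), the first event has probability at least $e^{-kI_i(z')-o(k)}$ for $z'<z$. The second is independent of it and has probability at least $\frac12e^{-(z-a_j)_+/\beta}$. If $c_{ij}<\infty$, (9) therefore gives
$$
(k+1)\bar P(j)\ge e^{-kc_{ij}-o(k)}.
$$

Finally, let $V_{ij}<\infty$. Passages from $E_j$ to $E_i$ occur at rate $e_j(1)$. After one ends, the next ends within an expected time of at most $H_1+H_2$. Hence $e_j(1)\ge(H_1+H_2)^{-1}\ge e^{-kV_{ij}-o(k)}$. Lemma 5 then gives
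$$
\bar P(j)\ge e^{-k(V_{ij}-V_{ji})-o(k)}. \qquad ∎
$$

### 5.2. No path is cheaper than an uninterrupted one

We use a form of the rearrangement inequality of Lorentz (1953).

**Claim 1.** *Let $f$ be convex with $f(0)=0$. For finitely many finite sets $W_l\subset\mathbb N$ and weights $w_l\ge0$,*
$$
\sum_{r\ge1} f\Big(\sum_lw_l\mathbf 1\{r\in W_l\}\Big)\le\sum_{r\ge1} f\Big(\sum_lw_l\mathbf 1\{r\le|W_l|\}\Big).
$$

*Proof.* Number the sets in order of decreasing size and add them one at a time. By convexity, adding $W_l$ raises the sum by at most
$$
|W_l|\,[f(w_1+\dots+w_l)-f(w_1+\dots+w_{l-1})].
$$
For nested sets this is an equality. ∎

*Proof of Lemma 5.* We use the bound on $H$ from Lemma 4, which is proved independently below. Put $\delta=\beta^{1/3}$.

Fix points $0<s_1<\dots<s_M<1$, multipliers $\lambda_l\ge0$, and a finite $\theta\in[0,\tau]$. Define
$$
D=-\theta a_j-\int_0^1\Lambda_i\Big(-\theta-\sum_{s_l<r}\frac{\lambda_l}{1-s_l}\Big)dr-\int_0^1\Lambda_j\Big(\sum_{s_l\ge r}\frac{\lambda_l}{s_l}\Big)dr .
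$$
We first show that
$$
e_i(s_M)\le\bar P(i)\,e^{-kD+o(k)}. \tag{11}
$$

Let the excursion start at trial $k+1$, so that $i$ is selected in trials $1,\dots,k$. Condition on the window at time 0 and on the selection of $i$ in trial 1. This gives the factor $\bar P(i)$, and the estimates below are uniform in that window. The successive payoffs of $i$ and of $j$ from trial 1 on form two independent i.i.d. sequences $\xi^i$ and $\xi^j$. We write $\bar\xi(W)$ for an average over a set of indices $W$.

Given these sequences, the probability that $a_j+\beta L_{k+1}>\bar\xi^i([1,k])$ is at most
$$
\exp\{-k\theta_k(\bar\xi^i([1,k])-a_j)\},\qquad\theta_k=\min\{\theta,1/(k\beta)\}\to\theta. \tag{12}
$$
Taking expectations and optimizing over $\theta$ already proves the bound on $e_i(0)$.

Fix $\varepsilon>0$ and let $T=\lceil e^{\varepsilon k}\rceil$. We discard two events whose probabilities decay faster than any exponential in $k$.

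* The chain avoids $E_1\cup E_2$ at all times $k+1,\dots,T$. Here we use $H\le e^{o(k)}$ and Markov's inequality on successive blocks of length $\lceil2H\rceil$.
* Some block of at most $k$ consecutive trials in $(k,T]$ contains more than $\delta k$ trials with $|\beta L_t|>\delta$. This has probability at most $T2^k(2e^{-\delta/\beta})^{\delta k}$, and $\delta^2/\beta\to\infty$.

Outside these events, consider the first time in the excursion at which $N_j=\lfloor s_lk\rfloor$. In that window take the last trial in which $j$ was selected with $|\beta L_t|\le\delta$. Just before that trial,
$$
s_lk-\delta k-2\le N_j\le s_lk,\qquad U_j\ge U_i-\delta.
$$
The remembered payoffs of each alternative are consecutive terms of its sequence. Hence there are intervals $W_l,W_l'\subset[1,T]$ with
$$
|W_l|=s_lk+o(k),\qquad|W'_l|=k-|W_l|,\qquad\bar\xi^j(W_l)\ge\bar\xi^i(W'_l)-\delta. \tag{13}
$$

For fixed intervals, the probability that the excursion starts and (13) holds for all $l$ is at most
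$$
\mathbb E\exp\Big\{-k\theta_k(\bar\xi^i([1,k])-a_j)+k\sum_l\lambda_l\big(\bar\xi^j(W_l)-\bar\xi^i(W'_l)+\delta\big)\Big\}.
$$
This expectation factors over the individual payoffs. Apply Claim 1 to $\Lambda_j$ and the sets $W_l$, and to $\Lambda_i(-\,\cdot)$ and the sets $[1,k],W'_l$. The expectation is then at most $e^{-kD+o(k)}$, uniformly in the positions of the intervals. There are at most $T^{4M}$ choices of intervals, and $\varepsilon$ is arbitrary. This proves (11).

For $M=1$ and $\theta=0$ we have $D=\lambda_1(m_i-m_j)+O(\lambda_1^2)$. This gives the last assertion of the lemma.

Since $e_i(1)\le e_i(s_M)$, it remains to show that $\sup D\ge V_{ij}$. Take $s_l=l2^{-p}$ for $0<l<2^p$, and let $V^{(p)}$ be the value of (4) with the constraint imposed only at these points. By Jensen's inequality, we may restrict $x$ and $y$ to be constant on the cells of this grid. Pointwise minimization gives
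$$
D=\min_{x,y}\Big\{\int_0^1[I_i(x)+I_j(y)]+\theta(\bar x-a_j)+\sum_l\lambda_l\big(B_x(s_l)-A_y(s_l)\big)\Big\}.
$$
The expression in braces is affine in $(\theta,\lambda)$, which ranges over a closed convex set. In the finite-dimensional variable $(x,y)$ it is convex with compact sublevel sets. Under these conditions the minimum and the supremum can be interchanged (Rockafellar, 1970, Theorem 37.3). Thus $\sup_{\theta,\lambda}D=V^{(p)}$.

The sequence $V^{(p)}$ is non-decreasing, and there is nothing to prove if it is unbounded. If it is bounded, the minimizers are uniformly integrable, because $I_i$ and $I_j$ grow faster than linearly. A subsequence converges weakly in $L^1$. The limit satisfies the constraint at all dyadic points, and hence everywhere by continuity. The convex functional $C_{ij}$ is weakly lower semicontinuous, so $V_{ij}\le\lim_pV^{(p)}$. ∎

### 5.3. Changes of measure

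To bound hitting times, we run $O(k)$ trials under a modified law $Q$, which we call a *scheme*. The following modifications are used, and the cost of each is its relative entropy.

1. A payoff of $i$ may be *tilted* to an admissible $z$. It is then drawn from the exponentially tilted distribution with mean $z$, at cost $I_i(z)$.
2. A payoff may be *forced* above or below an admissible $z$. It is then conditioned on $Z_i\ge z$ or on $Z_i\le z$, at a finite cost independent of $k$.
3. Every choice is conditioned to fall on an alternative whose strength is within $\delta=\beta^{1/3}$ of the largest. This costs $o(1)$ per trial.
4. In one trial we may instead *impose $j$ with allowance $d\ge0$*. This means that $j$ is selected if its strength is within $d$ of the largest, and (1) is used otherwise. The cost is at most $\log q+d/\beta$.

Suppose the total cost is at most $kC+o(k)$. The chain rule and the data processing inequality for relative entropy give
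$$
Q(G)\log\frac1{\mathbb P(G)}\le kC+o(k)+\log2
$$
for every event $G$. Hence
$$
Q(G)\to1\quad\text{implies}\quad\mathbb P(G)\ge e^{-kC-o(k)}. \tag{14}
$$
If a set is reached within $O(k)$ trials with this probability from every window, its expected hitting time is at most $e^{kC+o(k)}$.

Each scheme uses finitely many payoff distributions, independent of $k$. By the maximal inequality for square-integrable martingales, the following event has $Q$-probability tending to one, uniformly in the initial window.

**(R)** For each alternative and each block of consecutive trials, the sum of its payoffs differs from the sum of their conditional means by at most $k^{3/5}$.

We always argue on (R). An average of at least $k^{2/3}$ consecutive payoffs is then within $o(1)$ of the average of their conditional means. By item 3, an alternative that leads by a fixed positive margin is selected.

Put $n=\lceil k^{3/4}\rceil$. We will use one counting fact: in any $k$ consecutive trials, $i$ is selected at most $n$ times while $N_i<n$. The same holds for any other threshold.

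### 5.4. Proof of Lemma 4: reaching the better alternative

Label the alternatives so that $m_1\ge m_2$. If $m_1>m_2$, put $m_i'=m_i$. If $m_1=m_2$, at least one payoff is non-constant by (N), and we choose admissible $m_1'>m_2'$ with $I_1(m_1')$ and $I_2(m_2')$ as small as we wish.

Use the following scheme. A payoff of 1 is forced above $m_1'$ if $N_1<n$ just before its trial. A payoff of 2 is forced below $m_2'$ if $N_2<n$ just before its trial. All other payoffs of $i$ are tilted to $m_i'$. Only $O(n)$ payoffs are forced, so the cost is an arbitrarily small multiple of $k$.

From time $k$ on, $U_1\ge m_1'-o(1)$ if $N_1\ge n$. The same bound holds if $N_1>0$ and all remembered payoffs of 1 are forced. Under the corresponding conditions, $U_2\le m_2'+o(1)$. We draw two conclusions.

(a) *If $N_1(t)\ge n$ for some $t\ge k$, then $E_1$ is visited during $[t+k,t+2k]$.* When both counts are at least $n$, alternative 1 is selected. So $N_1$ never again falls below $n$, and every later payoff of 2 is forced. From time $t+k$ on, 1 is selected as long as $N_2>0$.

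(b) *If $N_1(t)>0$ for some $t\ge2k$, then $N_1\ge n$ at some time in $[k,t+n]$.* Otherwise, all remembered payoffs of 1 are forced throughout $[t,t+n]$, and $N_2\ge n$. Then 1 is selected $n$ times in a row, a contradiction.

Consequently, either the window at time $2k$ is in $E_2$, or $E_1$ is visited by time $5k$. By (14), $H\le e^{o(k)}$.

Call a window in $E_1$ *typical* if the sum of every block of its payoffs is within $k^{3/5}$ of $m_1$ times the length of the block. The window obtained in (a) contains no forced payoffs. We have therefore also shown the following.

**Claim 2.** *If $m_1>m_2$, then from any window, with probability at least $e^{-o(k)}$, the chain reaches $E_2$ or a typical window within $5k$ trials.*

Now let $c>c_{21}$, and take $z',z$ from (9) with $i=2$, $j=1$. Modify the scheme by tilting the unforced payoffs of 2 in trials $(2k,3k]$ to $\min\{z',m_2'\}$. In trial $3k+1$, impose 1 with allowance $(z-a_1)_+$.

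Statements (a) and (b) remain true. If $N_1(3k)=0$, then $U_2(3k)\le z'+o(1)<z$, so 1 is selected in trial $3k+1$. In either case $E_1$ is reached by time $7k$. The added cost is at most $kc$, up to an arbitrarily small multiple of $k$. Since $V_{21}=c_{21}$, we obtain $H_1\le e^{kV_{21}+o(k)}$.

If $m_1=m_2$, the bound on $H_2$ follows by symmetry.

### 5.5. Proof of Lemma 4: reaching the worse alternative

Let $m_1>m_2$ and $V_{12}<V'<\infty$. A feasible pair of finite cost exists, so $\ell_1\le h_2$. By (N), $\ell_1<h_2$. By Claim 2, it suffices to lead the chain from a typical window to $E_2$ by a scheme of cost at most $kV'+o(k)$.

Suppose first that $Z_1$ is constant. Letting $s\to1$ in (4) and using Jensen's inequality gives $V_{12}\ge I_2(m_1)+\tau(m_1-a_2)_+$. Take $y$ slightly above $m_1$ and admissible for 2. Impose 2 with allowance $(m_1-a_2)_+$, force its first $n$ payoffs above $y$, and tilt the rest to $y$. Then 2 is selected $k$ times in a row, at the required cost.

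From now on $Z_1$ is non-constant. For step functions we put $B_x(1)=x(1)$.

**Claim 3.** *There are non-increasing step functions $x,y$, with values admissible for 1 and 2 respectively, and $\eta\in(0,1)$, such that:*

1. *$C_{12}(x,y)<V'$, and $A_y>B_x$ on $(0,1]$;*
2. *$x=m_1$ on $[0,\eta)$, and $x<m_1$ on $[\eta,1]$;*
3. *$z=\bar x$ satisfies $z\le y(0)$, and either $z\ge a_2$ or $z$ is admissible for 2.*

*Proof.* Start with a feasible pair of cost below $V'$. Replace it by $\min\{x,m_1\}$ and $\max\{y,m_2\}$, and then by the non-increasing rearrangements of these functions. This preserves feasibility and does not raise the cost.

Choose admissible constants $x^\circ<m_1$ and $y^\circ\ge m_2$ with $x^\circ<y^\circ$. If $\tau=\infty$, require also $x^\circ<a_2$, which is possible by (N). Take a convex combination of our pair with $(x^\circ,y^\circ)$, giving the latter a small weight. The cost stays below $V'$, all values become admissible, and $A_y\ge B_x+\kappa$ for some $\kappa>0$. If $\tau=\infty$, we now have $\bar x<a_2$.

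The function $\tilde B=\max\{B_x,m_2-\kappa\}$ is bounded, monotone and continuous, hence uniformly continuous. It satisfies $A_y\ge\tilde B+\kappa$. Average $x$ and $y$ over the cells of a fine grid. This does not raise the cost. On a cell $[s,s']$, the new $A_y$ is at least the old $A_y(s')$, and the new $B_x$ is at most the old $B_x(s)$. So the gap remains at least $\kappa/2$.

Next reset $x$ to $m_1$ on a short interval $[0,\eta)$. Properties 1 and 2 now hold, and $\bar x<y(0)$. If $\bar x\ge m_2$, then $\bar x$ is admissible for 2, and we are done.

If $\bar x<m_2$, put $z=\max\{\bar x,\min\{a_2,m_2\}\}$. Then $\ell_1<z\le m_2$ and
$$
I_1(z)+\tau(z-a_2)_+\le I_1(\bar x)+\tau(\bar x-a_2)_+<V'.
$$
Replace the pair by $y=m_2$ and by the function $x$ equal to $m_1$ on $[0,\eta)$ and to $(z-\eta m_1)/(1-\eta)$ afterwards. For small $\eta$, properties 1 and 2 hold. Property 3 holds because $z\ge a_2$ or $z=m_2$. ∎

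Fix a small $\varepsilon<\eta/3$. By property 2, $B_x(\varepsilon)<z$. Keeping $z$ fixed, lengthen very slightly the interval on which $x=m_1$. This does not increase $\int I_1(x)$, and gives
$$
B_x(\varepsilon)<z<\bar x,\qquad A_y>B_x\ \text{ on }[\varepsilon,1]. \tag{15}
$$

*The scheme.* Put
$$
t_1=\lfloor\eta k\rfloor,\qquad t_2=\lfloor(1+\varepsilon)k\rfloor,\qquad t_3=\lfloor(1+2\varepsilon)k\rfloor.
$$
Number the trials so that the typical window is held at time $t_1$. We run the scheme until time $t_2+k$.

* A payoff of 1 in trial $t\le k-2n$ is tilted to $x(t/k)$. In trials $(k-2n,t_2]$ it is forced below $x(1)$.
* If $z$ is admissible for 2, the first $n$ payoffs of 2 in trials $(t_1,k]$ are modified. The first $\lceil k^{2/3}\rceil$ of them are forced above $z$, and the others are tilted to $z$.
* A payoff of 2 in trials $(k,t_3]$ is forced above $y(0)$. In a trial $t>t_3$ it is tilted to $y((t-t_2)/k)$.
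* In trial $t_2+1$ we impose 2 with allowance $(z-a_2)_+$.

The second rule handles premature trials of 2. It keeps $U_2$ low enough for the profile $x$ to be completed, and high enough for 2 to be selected afterwards. The total cost is at most
$$
k\Big(\int_0^1[I_1(x)+I_2(y)]+\tau(z-a_2)_++O(\varepsilon)\Big)+o(k).
$$
The constant in $O(\varepsilon)$ depends on $x(1)$ and $y(0)$, which were fixed before $\varepsilon$. For small $\varepsilon$ the cost is therefore below $kV'$.

*Up to time $k$.* Extend $x$ by $m_1$ to negative arguments. As long as 2 has been selected at most $n$ times, (R) and the typicality of the initial window give
$$
U_1(t)=\int_{t/k-1}^{t/k}x+o(1)\ge\bar x-o(1).
$$
By (15), this exceeds $z$ by a fixed margin. If $z$ is not admissible for 2, then $a_2\le z$ and 2 is never selected. If it is admissible, then $U_2=z+o(1)$ after $n$ selections of 2, and no further selection occurs. In both cases 2 is selected at most $n$ times up to time $k$.

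No payoff of 2 is forgotten by time $t_3$, since $t_3<t_1+k$. Its forced payoffs are all at least $z$, and its tilted payoffs are preceded by at least $k^{2/3}$ forced ones. Hence, by (R),
$$
U_2(t)\ge z-o(1)\quad\text{if }t\le t_3\text{ and }N_2(t)>0. \tag{16}
$$

*After time $t_2$.* Let $t=t_2+sk$ with $0\le s<1$, and put $s^+=\min\{s+\varepsilon,1\}$. Suppose that only 2 has been selected in $(t_2,t]$, and that $N_1(t)>0$. We claim that
$$
U_1(t)\le B_x(s^+)+o(1). \tag{17}
$$
If $t-k\ge k-2n$, all remembered payoffs of 1 are at most $x(1)\le B_x(s^+)$, and (17) holds.

Otherwise, at least $n$ payoffs of 1 are remembered, so (R) lets us replace them by their conditional means. The mean in trial $r$ is at most $x(\min\{r/k,1\})$. If $(t-k)/k$ lies in the last step of $x$, all these means are at most $x(1)$. If it does not, the number of remembered payoffs is of order $k$, and the at most $n$ trials given to 2 before time $k$ change the average by $o(1)$. Payoffs received after time $k$ have means at most $x(1)$, so they preserve the upper bound. This proves (17).

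By (15) and (17), $U_1(t_2)$ is below $z$ by a fixed margin. If $N_2(t_2)=0$, the allowance ensures that 2 is selected next. If $N_2(t_2)>0$, the same follows from (16). By (16) and (17), 2 continues to be selected while $t\le t_3$ and $N_1(t)>0$.

For $t>t_3$, the remembered payoffs of 2 fall into three groups. There are $sk$ payoffs from trials $r>t_2$, with conditional means at least $y((r-t_2)/k)$. There may be payoffs from $(k,t_2]$, each at least $y(0)\ge A_y(s)$. Finally, there are at most $n$ earlier ones. Since $sk\ge\varepsilon k-1$,
$$
U_2(t)\ge A_y(s)-o(1)\ge A_y(s^+)-o(1).
$$
By (15), (17) and compactness of $[\varepsilon,1]$, alternative 2 leads by a fixed margin. It is therefore selected until $E_2$ is reached, no later than time $t_2+k$.

By (14) and Claim 2, $H_2\le e^{kV'+o(k)}$. Letting $V'$ decrease to $V_{12}$ completes the proof of Lemma 4. ∎

### 5.6. Proof of Theorem 4

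We may take the common prior to be zero. As in (12), the stationary probability of leaving $E_1$ at a given trial is at most $(q-1)e^{-k\mathcal J_\tau(X_1)+o(k)}$. The last-exit decomposition bounds $1-\bar P(1)$ by this probability times $H_1$. It thus suffices to prove $H_1\le e^{kc+o(k)}$ for every $c$ with
$$
\max_{j\ne1}\mathcal J_\tau(X_j)<c<\mathcal J_\tau(X_1).
$$

*Reaching a window with one alternative.* No two lotteries are the same constant. We can therefore choose distinct positive admissible means $m_i'$ with all $I_i(m_i')$ as small as we wish. Payoffs of $i$ are tilted to $m_i'$ unless they are forced, and only $o(k)$ will be forced.

After an initial $k$ trials, the most frequent alternative in the window always has strength bounded below by a positive constant. From then on, a forgotten alternative is never selected.

Now run $q$ rounds of $5k$ trials. In each round let $b$ be the alternative with the largest $m_b'$ among those remembered at its start. Put $n'=\lceil k^{4/5}\rceil$. Force the payoffs of $b$ above $m_b'$ when $N_b<n'$. For $j\ne b$, force the payoffs of $j$ below $m_j'$ when $N_j<n$.

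Measure time from the start of the round, and consider times from $k$ on. Suppose that $N_b\ge n$, or that $b$ is remembered and all its remembered payoffs are forced. Then an alternative $j\ne b$ can be selected only if $N_j<n$. There are $O(n)$ such selections in the round.

If $b$ is not forgotten by time $3k$, then $N_b\ge n'$ at some time in $[k,3k]$. Otherwise its remembered payoffs would all be forced during $[2k,3k]$, and it would be selected in all but $O(n)$ of those trials, a contradiction.

Once $N_b\ge n'$, we have $N_b\ge n'-O(n)\ge n$ for the rest of the round, because $N_b$ can fall only when another alternative is selected. All later payoffs of the other alternatives are therefore forced. From time $4k$ on only $b$ is selected, and the round ends in $E_b$.

Thus each round ends in $E_b$ or with $b$ forgotten. The latter can happen at most $q-1$ times, and a window with one alternative stays so. After $q$ rounds the window lies in some $E_b$. The cost so far is an arbitrarily small multiple of $k$.

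*Passing from $b\ne1$ to 1.* Since $m_b>0$, the minimum in (3) for $b$ is attained in $[0,m_b]$. Moving the minimizer slightly toward $m_b$, we find an admissible $z>0$ and an $\varepsilon>0$ such that
$$
I_b(z)+\tau(z+\varepsilon)<c<\mathcal J_\tau(X_1)\le\tau m_1.
$$
In particular, $z<m_1$.

Tilt the next $k-n$ payoffs of $b$ to $z$, and force the following $n$ below $z$. The strength of $b$ stays above a positive constant, so $b$ is selected in all these trials. At the end $U_b=z+o(1)$.

Now impose 1 with allowance $z+\varepsilon$, force its first $n$ payoffs above $m_1$, and leave the rest unchanged. From then on $U_1\ge m_1-o(1)$ and $U_b\le z+o(1)$, and all other strengths are zero. Hence 1 is selected $k$ times in a row.

This stage costs at most $kc+o(k)$. By (14), $H_1\le e^{kc+o(k)}$, as required. ∎
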